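\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ok}{\mathcal{O}_k(\Theta)}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbeta}{\Delta_{t_2}\beta_{1ij}}
\newcommand{\da}{\Delta a_{ij}}
\newcommand{\db}{\Delta b_{ij}}
\newcommand{\ds}{\Delta\sigma_{ij}}

\title{A Short Proof of the Parameter Estimation Rates in\\ Softmax Gating Gaussian Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Nguyen and Ho (2023) derived parameter estimation rates for softmax gating Gaussian mixture of experts from a lower bound on the Hellinger distance by a Voronoi loss. We give a short elementary proof of this bound. At a fixed covariate, a Taylor expansion in one variable separates the Voronoi cells. A second derivative in the covariate, which is a sum of squares, then controls the slopes. The original statement needs a correction: by an example of Zhang and Zhang (2026), it fails once the fitted order $k$ reaches twice the true order $k_*$. Using cells that respect the translation invariance of the softmax, we prove it for every $k<2k_*$, with better exponents for the slopes. For larger $k$ we recover every term of the loss except the gating slopes, and these are lost only when each true expert is fitted at least twice.
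\end{abstract}

\section{Introduction}
A mixture of experts \cite{JJNH,JJ} describes a heterogeneous population by several regression models, weighted by a gate that depends on the covariate. To interpret the fitted experts, one needs to know how fast their parameters converge. The usual route is an \emph{inverse bound}, which controls a distance between parameters by a distance between densities.

For finite mixtures, such bounds go back to Chen \cite{Chen} and Nguyen \cite{N13}. Ho and Nguyen \cite{HN} tied the rates in location-scale Gaussian mixtures to a polynomial system, and Manole and Ho \cite{MH} introduced Voronoi losses to give each component its own rate. Experts with covariate-free gates were treated in \cite{HYJ}. The softmax gate was taken up by Nguyen, Nguyen and Ho \cite{NNH}, whose Theorems 1 and 2 are our subject. Recently, Zhang and Zhang \cite{ZZ} determined the exponents in the over-fitted theorem. They also refuted its inverse bound by duplicating every expert, and suggested restricting the fitted class or changing the loss. We know of no earlier proof of a corrected statement.

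\textbf{Problem setting:} Let $\Theta\subset\R\times\R^d\times\R^d\times\R\times(0,\infty)$ be compact. The class $\Ok$ consists of the mixing measures $G=\sum_{i=1}^{k'}e^{\beta_{0i}}\delta_{(\beta_{1i},a_i,b_i,\sigma_i)}$ given by lists of $k'\le k$ points $(\beta_{0i},\beta_{1i},a_i,b_i,\sigma_i)\in\Theta$. Writing $f(\cdot|\mu,\sigma)$ for the normal density of mean $\mu$ and variance $\sigma$, put
\[
g_G(y|x)=\sum_i\pi_i(x)f(y|a_i^\top x+b_i,\sigma_i),\qquad
\pi_i(x)=\frac{e^{\beta_{0i}+\beta_{1i}^\top x}}{Z_G(x)},\qquad
Z_G(x)=\sum_ie^{\beta_{0i}+\beta_{1i}^\top x}.
\]
Stars mark the quantities attached to the true measure $G_*\in\Ok$. It has $k_*$ atoms, whose expert parameters $\eta_j^*=(a_j^*,b_j^*,\sigma_j^*)$ are distinct. The covariate $X$ is bounded and continuous, by which we mean that it has a Lebesgue density. No bound on this density is assumed.

\textbf{Maximum likelihood estimation:} We observe $n$ independent copies of $(X,Y)$, where $Y$ has conditional density $g_{G_*}(\cdot|X)$. The maximum likelihood estimator (MLE) $\widehat G_n$ maximizes $\prod_{l=1}^ng_G(Y_l|X_l)$ over $\Ok$.

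\textbf{Voronoi losses:} The cell $\A_j$ contains the indices $i$ for which $\eta_j^*$ is the true expert nearest to $\eta_i=(a_i,b_i,\sigma_i)$, with ties broken arbitrarily. Set $\dbeta=\beta_{1i}-\beta_{1j}^*-t_2$ and $(\da,\db,\ds)=\eta_i-\eta_j^*$. With the exponents $r_j=\bar r(|\A_j|)$ defined in Section~\ref{sec:background}, the over-fitted loss of \cite{NNH} is
\begin{align*}
\D_2(G,G_*)=\inf_{t_1\in\R,\,t_2\in\R^d}\Bigg\{&\sum_{j:|\A_j|>1}\sum_{i\in\A_j}e^{\beta_{0i}}\Big(\|(\dbeta,\db)\|^{r_j}+\|(\da,\ds)\|^{r_j/2}\Big)\\
&+\sum_{j:|\A_j|=1}\sum_{i\in\A_j}e^{\beta_{0i}}\|(\dbeta,\da,\db,\ds)\|\\
&+\sum_{j=1}^{k_*}\Big|\sum_{i\in\A_j}e^{\beta_{0i}}-e^{\beta_{0j}^*+t_1}\Big|\Bigg\}.
\end{align*}
The exact-fitted loss $\D_1$ uses the summand of the second line for all cells. We write $\D_2^\circ$ for $\D_2$ with every $\dbeta$ replaced by zero. The cells in \cite{NNH} also involve the untranslated gating slopes. Section~\ref{sec:over} explains why that definition has to be amended.

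\textbf{Sources of difficulty:} The argument in \cite{NNH} treats the covariate and the response together, and this has three costs.

\textbf{(i)} It expands the density in $2d+2$ parameters per atom, and then regroups the terms using two partial differential equations.

\textbf{(ii)} It compares the resulting coefficients through nested arguments by contradiction, a multivariate polynomial system and Fatou's lemma.

\textbf{(iii)} It needs a family of functions of $(x,y)$ to be linearly independent \cite[Lemma 2]{NNH}. That family is in fact dependent: clearing the denominator in the definition of $g_{G_*}$ gives a linear relation among its members.

\textbf{Main contributions:} We replace all three steps by a direct chain of inequalities that deals first with the response and then with the covariate. The proof uses no result of \cite{NNH} or \cite{ZZ}. Table~\ref{tab} lists the resulting rates.

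\textbf{1. Fewer than $2k_*$ experts.} One three-step argument bounds the Hellinger distance below by $\D_1$ when $k=k_*$ and by $\D_2$ when $k_*<k<2k_*$. It also lowers the exponents of the gating and expert slopes to $2$.

\textbf{2. Any number of experts.} For $k\ge2k_*$ the bound by $\D_2$ is false on $\Ok$, so it cannot be proved as printed. The same argument still gives it for every $G$ with a singleton cell. One further step gives the bound by $\D_2^\circ$ for every $G$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Cell $\A_j$ & $e^{\beta_{0j}^*}$ & $\beta_{1j}^*$ & $a_j^*$ & $b_j^*$ & $\sigma_j^*$\\
\midrule
A singleton & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
Larger, some cell a singleton & $n^{-1/2}$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/(2r_j)}$ & $n^{-1/r_j}$\\
Larger, no cell a singleton & $n^{-1/2}$ & not identifiable & $n^{-1/r_j}$ & $n^{-1/(2r_j)}$ & $n^{-1/r_j}$\\
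\bottomrule
\end{tabular}
\caption{Error bounds for the MLE, up to logarithms and a common translation of the gates. The last row can occur only if $k\ge2k_*$.}
\label{tab}
\end{table}

\textbf{Borrowed ideas:} Fixing the covariate is a familiar device in identifiability proofs \cite{JT}. Nguyen, Le, Rinaldo and Ho \cite{NLRH} combine it with restriction inequalities to obtain inverse bounds when the order and a common variance are known. Our estimate at a fixed covariate is a version of the Gaussian mixture bounds in \cite{HN,MH}, and we reprove it. Sums of squares are used in \cite{ZZ} to remove the slope variables from the polynomial system. A quadratic term in the gating slopes already appears in the loss of Do et al.\ \cite{Do}, who build on \cite{NNH}.

\textbf{Organization:} Section~\ref{sec:background} collects the tools, Section~\ref{sec:rates} states the theorems, and Section~\ref{sec:discussion} lists what remains open. The main proofs are in Appendix~\ref{app:main} and the auxiliary ones in Appendix~\ref{app:aux}.

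\textbf{Notation:} For densities $p,q$, let $V(p,q)=\frac12\int|p-q|$ and $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, so that $V\le\sqrt2\,h$. Vectors carry the Euclidean norm. For a power series $F(s)$, we let $\|F\|$ be the sum of the absolute values of its coefficients, which bounds $|F(s)|$ for complex $|s|\le1$. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $G_*$, $\Theta$, $k$ and the law of $X$, but not on $G$ or $n$.

\section{Background}\label{sec:background}
The only statistical input is the standard rate for the fitted density.

\begin{proposition}[Density estimation rate]\label{prop:density}
There is a constant $C$ such that
\[
\mathbb P\Big(\E_X[h(g_{\widehat G_n}(\cdot|X),g_{G_*}(\cdot|X))]>C\sqrt{\log n/n}\Big)\lesssim n^{-1}.
\]
\end{proposition}

An inverse bound transfers this rate to the parameters. Ours rests on three elementary lemmas about exponentials. They are proved, together with Proposition~\ref{prop:density}, in Appendix~\ref{app:aux}.

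\begin{lemma}[Independence]\label{lem:indep}
Let $q_1,\dots,q_J$ be distinct real polynomials without constant term, and let $P_1,\dots,P_J$ be real polynomials. If $\sum_jP_je^{q_j}$ vanishes on a segment in $\mathbb C$, then every $P_j$ is zero.
\end{lemma}

\textbf{The exponents:} For $m\ge2$, let $\bar r(m)$ be the least $r$ such that, for real $u_i,v_i$ and positive $w_i$,
\begin{equation}\label{eq:system}
\sum_{i=1}^mw_ie^{u_is+v_is^2}=\sum_{i=1}^mw_i+O(s^{r+1})\ \text{ as }s\to0
\qquad\Longrightarrow\qquad u_1=\dots=u_m=0.
\end{equation}
This is the exponent of \cite{NNH}. Their polynomial system asks that the coefficients of total degree $1,\dots,r$ in $(x,s)$ of $\sum_iw_i\exp(p_{1i}^\top x+sp_{2i}^\top x+u_is+v_is^2)$ vanish, with $u\ne0$. Setting $x=0$ in one direction, and $p_{1i}=p_{2i}=0$ in the other, shows that it is solvable exactly when \eqref{eq:system} fails. We also put $\bar r(1)=2$. Zhang and Zhang \cite{ZZ} proved that $\bar r(m)=2m$, but we do not need the exact value.

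\begin{lemma}[One cell]\label{lem:cell}
For every $m\ge1$ we have $2m\le\bar r(m)<\infty$. Let $F(s)=\sum_{i=1}^mw_ie^{u_is+v_is^2}-w_0$, where $w_0,u_i,v_i$ are real and $w_1,\dots,w_m$ lie in a fixed compact subset of $(0,\infty)$. Suppose that $\rho:=\max_i\max(|u_i|,|v_i|^{1/2})\le1$. Then the Taylor polynomial $T$ of $F$ at $0$ of degree $r=\bar r(m)$ satisfies
\[
\rho^r\lesssim\|T\|,\qquad\|F-T\|\lesssim\rho^{r+1}.
\]
If $m=1$, then also $|u_1|\lesssim\|T\|$.
\end{lemma}

The last lemma is a weak form of the Tur\'an--Nazarov inequality \cite{Naz}. Its point is that the frequencies need not be separated.

\begin{lemma}[Exponential sums]\label{lem:exp}
Fix $N,L,R$ and a compact set $B$ with $\mathbb P(X\in B)>0$. Uniformly over all $\varphi(x)=\sum_{l=1}^Nc_le^{\lambda_l^\top x}$ with $c_l\in\R$, $\lambda_l\in\R^d$ and $\|\lambda_l\|\le R$, every derivative of $\varphi$ at $0$ of order at most $L$ is $O(\E[|\varphi(X)|\mathbf 1_B(X)])$.
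\end{lemma}

\section{Convergence Rates of the MLE}\label{sec:rates}
We state the result for known order first, then the general result, and then outline their common proof. Both inverse bounds are proved with $V$ in place of $h$, which is stronger.

\subsection{Exact-fitted Settings}
\begin{theorem}\label{thm:exact}
Let $k=k_*$. Every $G\in\Ok$ satisfies
\[
\E_X[h(g_G(\cdot|X),g_{G_*}(\cdot|X))]\gtrsim\D_1(G,G_*).
\]
Hence $\mathbb P\big(\D_1(\widehat G_n,G_*)>C\sqrt{\log n/n}\big)\lesssim n^{-1}$ for some constant $C$.
\end{theorem}

The proof is in Appendix~\ref{app:core}. It does not need the assumption of \cite{NNH} that some $\beta_{1j}^*$ is nonzero.

\subsection{Over-fitted Settings}\label{sec:over}
\begin{theorem}\label{thm:over}
Let $k>k_*$ and $G\in\Ok$.
\begin{itemize}
\item[(a)] Suppose that some cell has at most one element, as is always the case when $k<2k_*$. Then
\begin{equation}\label{eq:main}
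\E_X[h(g_G(\cdot|X),g_{G_*}(\cdot|X))]\gtrsim\D_2(G,G_*).
\end{equation}
This remains true if $\sum_j\sum_{i\in\A_j}\|(\dbeta,\da)\|^2$ is added inside the infimum.
\item[(b)] With no condition on the cells, \eqref{eq:main} holds with $\D_2^\circ$ in place of $\D_2$.
\end{itemize}
Hence $\mathbb P\big(\D(\widehat G_n,G_*)>C\sqrt{\log n/n}\big)\lesssim n^{-1}$ for some constant $C$, where $\D=\D_2$ if $k<2k_*$ and $\D=\D_2^\circ$ for arbitrary $k$.
\end{theorem}

Part (a) is proved in Appendix~\ref{app:core} and part (b) in Appendix~\ref{app:slopes}. The following comments compare the statement with that of \cite{NNH}.

\textbf{(i) The range $k<2k_*$ cannot be enlarged.} This is the replication example of \cite{ZZ}. Suppose that $k\ge2k_*$ and that the true atoms are interior to $\Theta$. Replace each of them by two copies with gating slopes $\beta_{1j}^*\pm\xi$, for a small $\xi\ne0$. The numerator and denominator of $g_{G_*}$ are both multiplied by $2\cosh(\xi^\top x)$, so $g_G=g_{G_*}$. However, $\max_\pm\|{\pm\xi}-t_2\|\ge\|\xi\|$ for all $t_2$, so $\D_2(G,G_*)>0$.

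\textbf{(ii) The cells must respect translations.} In \cite{NNH} the cells are generated by the points $(\beta_{1j}^*,\eta_j^*)$. Read literally, this makes even the exact-fitted bound false. Take $d=1$, a large $\Theta$, and two true atoms that differ only in $(\beta_1,b)$, with values $(0,0)$ and $(1,\frac12)$. Adding $1$ to both gating slopes preserves the density. It also puts both atoms in the second cell, so the loss is positive.

For $k<2k_*$ nothing else is lost by using our cells. Whenever the loss built on the literal cells is small, those cells coincide with ours, so the local inequality of \cite{NNH} holds with its original cells. One may also generate the cells by the translated points $(\beta_{1j}^*+t_2,\eta_j^*)$ inside the infimum. By \eqref{eq:experts} and \eqref{eq:slopes} below, these agree with ours at the $t_2$ chosen in the proof, so the theorems hold for that loss too.

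\textbf{(iii) The translations are unrestricted.} This follows the definition in the introduction of \cite{NNH}. Their Section 3.1 asks, for $\D_1$, that the translated true atoms stay in $\Theta$. If $\Theta$ is convex and the true atoms are interior, this can be arranged by shrinking our $(t_1,t_2)$ by a factor $1-O(\eps)$, where $\eps$ is as in Appendix~\ref{app:core}. For $\D_2$ the restriction cannot be imposed even on a box. Indeed, by splitting an atom into halves, a member of $\Ok$ can reproduce a translate of $G_*$ whose largest intercept lies just outside the box.

\subsection{Proof Sketch}
Let $\eps$ be the expected total variation distance. By compactness, we may assume that the fitted experts are close to the true ones.

\textbf{The response:} For fixed $x$, the difference of the characteristic functions is a sum of one term per cell. By Lemmas~\ref{lem:indep} and \ref{lem:cell} these terms cannot cancel, so each is small. This controls the expert means and variances.

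\textbf{The covariate:} Once denominators are cleared, each term is an exponential sum in $x$, so Lemma~\ref{lem:exp} lets us differentiate the estimate. Up to an error $O(\eps)$, the functions
\[
x\longmapsto\sum_{i\in\A_j}w_i(s)\exp\big((\dbeta+s\da)^\top x\big),\qquad w_i(s)>0,
\]
turn out to be multiples of a single function, the ratio of the two softmax denominators after translation by $t_2$. A singleton cell forces this ratio to be constant up to the same error. The Laplacians of these functions are then $O(\eps)$, and they are sums of squares of the slope errors.

\section{Discussion}\label{sec:discussion}
The softmax denominator enters the problem only as a factor common to all cells. One singleton cell determines this factor, and duplicating every expert can change it. This accounts for the threshold $2k_*$. Below the threshold, over-fitted expert slopes converge at rate $n^{-1/4}$ up to logarithms, as they do for covariate-free gates \cite{HYJ}.

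Two questions remain for $k\ge2k_*$. First, the replication example concerns the inverse bound. We have not determined how often the MLE has no singleton cell, or how its gating slopes behave on that event. Second, we do not know whether the exponent $r_j/2$ for the expert slopes in Theorem~\ref{thm:over}(b) is optimal for large cells.

\appendix
\section{Proofs of Main Results}\label{app:main}
The claims about $\widehat G_n$ follow from the inverse bounds and Proposition~\ref{prop:density}, so only the inverse bounds need proof.

\subsection{Proof of Theorems~\ref{thm:exact} and \ref{thm:over}(a)}\label{app:core}
Write $V(x)=V(g_G(\cdot|x),g_{G_*}(\cdot|x))$ and $\eps=\E V(X)$. We find $t_1,t_2$ for which each term of the loss is $O(\eps)$. The expert $\eta=(a,b,\sigma)$ has moment generating function $e^{q_\eta(x,s)}$, where
\[
q_\eta(x,s)=(a^\top x+b)s+\sigma s^2/2.
\]
Two distinct experts give distinct polynomials $q_\eta(x,\cdot)$ for all $x$ off a hyperplane. We can therefore fix a closed ball $B$, with $\mathbb P(X\in B)>0$, at each point of which the $k_*$ true polynomials are distinct.

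\medskip\noindent\textbf{Step 1: Localization.}
Suppose that $\eps=0$. Choose $x$ with $V(x)=0$ at which distinct experts among the $\eta_i$ and $\eta_j^*$ give distinct polynomials. All weights are positive, so Lemma~\ref{lem:indep} shows that the sets $\{\eta_i\}$ and $\{\eta_j^*\}$ are equal. Since $\eps$ is continuous on each compact set $\Theta^{k'}$, the Hausdorff distance between these two sets tends to zero uniformly as $\eps\to0$.

The losses are bounded on $\Ok$, as one sees by taking $t_1=0$ and $t_2=0$. Thus only small $\eps$ matters. We may assume that no cell is empty, and that $\|\eta_i-\eta_j^*\|$ is below any prescribed constant for all $j$ and $i\in\A_j$.

\medskip\noindent\textbf{Step 2: Separating the cells at a fixed covariate.}
For $i\in\A_j$ let $u_i(x)=\da^\top x+\db$ and $v_i=\ds/2$, and define
\[
F_j(x,s)=\sum_{i\in\A_j}\pi_i(x)e^{u_i(x)s+v_is^2}-\pi_j^*(x).
\]
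Let $\Gamma$ be the segment of imaginary numbers of modulus at most $1$. For $s\in\Gamma$,
\begin{equation}\label{eq:cf}
\Big|\sum_jF_j(x,s)e^{q_{\eta_j^*}(x,s)}\Big|=\Big|\int e^{sy}\big(g_G(y|x)-g_{G_*}(y|x)\big)\,dy\Big|\le2V(x).
\end{equation}
For $x\in B$ and real polynomials $P_j$ of degree at most $\max_{m\le k}\bar r(m)$, we also have
\begin{equation}\label{eq:norm}
\sum_j\|P_j\|\lesssim\max_{s\in\Gamma}\Big|\sum_jP_j(s)e^{q_{\eta_j^*}(x,s)}\Big|.
\end{equation}
Indeed, the right side is continuous, and by Lemma~\ref{lem:indep} it is positive on the compact set where $x\in B$ and $\sum_j\|P_j\|=1$.

The weights $\pi_i(x)$ are bounded below on $B$, so Lemma~\ref{lem:cell} applies to $F_j(x,\cdot)$. Let $T_j$ and $\rho_j$ be the polynomial and the radius in that lemma. Taking $P_j=T_j$ in \eqref{eq:norm} and using \eqref{eq:cf}, we get
\[
\sum_j\|T_j\|\lesssim V(x)+\sum_j\rho_j^{r_j+1}\lesssim V(x)+\big(\max_j\rho_j\big)\sum_j\|T_j\|.
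\]
By Step 1 the last term can be absorbed on the left. Hence $\|T_j\|\lesssim V(x)$, and Lemma~\ref{lem:cell} gives
\begin{equation}\label{eq:pointwise}
|u_i(x)|^{r_j}+|v_i|^{r_j/2}+\|F_j(x,\cdot)\|\lesssim V(x)\qquad(x\in B,\ i\in\A_j).
\end{equation}
In a singleton cell it also gives $|u_i(x)|\lesssim V(x)$. Now integrate over $B$ against the law of $X$. For each $r\ge1$, the map $(a,b)\mapsto(\E[|a^\top X+b|^r\mathbf 1_B(X)])^{1/r}$ is a norm on $\R^{d+1}$. Therefore
\begin{equation}\label{eq:experts}
\begin{aligned}
\|(\da,\db)\|^{r_j}+|\ds|^{r_j/2}&\lesssim\eps&&\text{in every cell},\\
\|(\da,\db,\ds)\|&\lesssim\eps&&\text{in a singleton cell}.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: Differentiating in the covariate.}
If there is a singleton cell, choose one, say $\A_{j_0}=\{i_0\}$, and let $t_2=\beta_{1i_0}-\beta_{1j_0}^*$. Otherwise let $t_2=0$. Put
\[
\Lambda(x)=e^{-t_2^\top x}\frac{Z_G(x)}{Z_{G_*}(x)},\qquad t_1=\log\Lambda(0),\qquad w_i(s)=e^{\beta_{0i}+s\db+s^2v_i}.
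\]
Write $\varphi\approx\psi$ if all derivatives of $\varphi-\psi$ at $x=0$ of orders $0,\dots,2k$ are $O(\eps)$. By the Leibniz rule, this relation survives multiplication by a function whose derivatives of these orders at $0$ are $O(1)$.

Fix $s\in\{-1,0,1\}$. The function $Z_GZ_{G_*}F_j(\cdot,s)$ is a linear combination of at most $2kk_*$ exponentials with bounded frequencies. By \eqref{eq:pointwise} and Lemma~\ref{lem:exp}, it is $\approx0$. Multiplying by $e^{-(\beta_{1j}^*+t_2)^\top x}/Z_{G_*}(x)$ gives
\begin{equation}\label{eq:key}
\Phi_j(x,s):=\sum_{i\in\A_j}w_i(s)\exp\big((\dbeta+s\da)^\top x\big)\approx e^{\beta_{0j}^*}\Lambda(x).
\end{equation}
At $x=0$ and $s=0$, this reads
\begin{equation}\label{eq:weights}
\Big|\sum_{i\in\A_j}e^{\beta_{0i}}-e^{\beta_{0j}^*+t_1}\Big|\lesssim\eps.
\end{equation}

So far we have used no hypothesis on the cells. Under that of Theorem~\ref{thm:exact} or Theorem~\ref{thm:over}(a), a singleton cell exists, because no cell is empty. Our choice of $t_2$ makes $\Phi_{j_0}(\cdot,0)$ constant. By \eqref{eq:key}, the first and second derivatives of $\Lambda$ at $0$ are then $O(\eps)$, and hence so are those of every $\Phi_j(\cdot,s)$. The Laplacian gives
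\[
\sum_{i\in\A_j}w_i(s)\,\|\dbeta+s\da\|^2\lesssim\eps.
\]
The $w_i(s)$ are bounded below, so taking $s=0$ and $s=1$ yields
\begin{equation}\label{eq:slopes}
\|\dbeta\|^2+\|\da\|^2\lesssim\eps.
\end{equation}
In a singleton cell, the gradient of $\Phi_j(\cdot,0)$ gives the better bound $\|\dbeta\|\lesssim\eps$.

All weights and parameter differences are bounded, and $r_j\ge4$ when $|\A_j|>1$. Thus the last bound, together with \eqref{eq:experts}, \eqref{eq:weights} and \eqref{eq:slopes}, proves Theorem~\ref{thm:over}(a). If $k=k_*$, all cells are singletons and $\D_1=\D_2$, which proves Theorem~\ref{thm:exact}.\qed

\subsection{Proof of Theorem~\ref{thm:over}(b)}\label{app:slopes}
This argument is needed only when no cell is a singleton. In view of \eqref{eq:experts} and \eqref{eq:weights}, it remains to show that $\|\da\|^{r_j/2}\lesssim\eps$.

Fix a coordinate and a cell, relabelled as $\A_j=\{1,\dots,m\}$. Let $\alpha_i$ be that coordinate of $\da$, and order the cell so that $\tau^2:=|\alpha_1|=\max_i|\alpha_i|$, with $\tau\ge0$. Let $\gamma_i$ be the same coordinate of $\beta_{1i}-\beta_{11}$. By \eqref{eq:key}, $\Phi_j(\cdot,s)\approx\Phi_j(\cdot,0)$. Multiply this by $\exp(-(\Delta_{t_2}\beta_{11j})^\top x)$ and differentiate in the chosen coordinate to get
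\[
M_p(s):=\sum_iw_i(s)(\gamma_i+s\alpha_i)^p-\sum_iw_i(0)\gamma_i^p=O(\eps)\qquad(0\le p<2m,\ s=\pm1).
\]
Define
\[
S_s(y)=\sum_i\frac{w_i(s)}{y-\gamma_i-s\alpha_i},\qquad\Omega_s(y)=\prod_i(y-\gamma_i-s\alpha_i),\qquad R_s=\Omega_s\Omega_0\,(S_s-S_0).
\]
Near infinity, $S_s-S_0=\sum_{p\ge0}M_p(s)y^{-p-1}$. Only the terms with $p<2m$ contribute to the polynomial $R_s$, so its coefficients are $O(\eps)$.

Suppose that $\tau^{r_j}\lesssim\eps$ fails. Then $\eps/\tau^{r_j}\to0$ along a sequence of measures with $m$ fixed. By \eqref{eq:experts} and $r_j\ge2m$,
\[
\tau\to0,\qquad\db=o(\tau),\qquad v_i=o(\tau^2),\qquad\eps=o(\tau^{2m}).
\]
Put $z_i=\gamma_i/\tau$ and $c_i=\alpha_i/\tau^2\in[-1,1]$. Fix a nonreal $z$, so that every $(z-z_i)^{-1}$ is bounded. We compute $E(z)=\tau^{-1}(S_1+S_{-1}-2S_0)(\tau z)$ in two ways.

First, $S_s(\tau z)=\tau^{-1}\sum_iw_i(s)/(z-z_i-s\tau c_i)$ and $w_i(s)=w_i(0)(1+s\db+o(\tau^2))$. Expand the fractions to second order in $\tau$. The terms odd in $s$ cancel, and we are left with
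\[
E(z)=2\sum_i\frac{w_i(0)c_i^2}{(z-z_i)^3}+o(1).
\]
Second, $R_s(\tau z)=R_s(0)+O(\eps\tau)$ and $\Omega_s(\tau z)=\tau^m(1+O(\tau))\prod_i(z-z_i)$. Hence
\[
E(z)=\frac{\kappa}{\prod_i(z-z_i)^2}+O(\eps\tau^{-2m}),\qquad\kappa=\frac{R_1(0)+R_{-1}(0)}{\tau^{2m+1}},
\]
and this error is also $o(1)$.

Pass to a subsequence along which $w_i(0)\to\bar w_i>0$ and $c_i\to\bar c_i$, while $z_i\to\bar z_i\in\R$ for $i$ in some set $I$ and $|z_i|\to\infty$ for $i\notin I$. Since $z_1=0$ and $c_1^2=1$, we have $1\in I$ and $\bar c_1^2=1$. The first formula shows that $E(z)$ converges. The second then shows that $\kappa/\prod_{i\notin I}z_i^2$ has a finite limit $\bar\kappa$, and that
\[
2\sum_{i\in I}\frac{\bar w_i\bar c_i^2}{(z-\bar z_i)^3}=\frac{\bar\kappa}{\prod_{i\in I}(z-\bar z_i)^2}\qquad\text{for all nonreal }z.
\]
As $z\to\infty$, the left side is asymptotic to a positive multiple of $z^{-3}$. The right side is either zero or asymptotic to a multiple of an even power of $z$. This is a contradiction.\qed

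\section{Proofs of Auxiliary Results}\label{app:aux}

\subsection{Proof of Proposition~\ref{prop:density}}
We use the classical likelihood ratio argument with upper brackets; compare \cite{WS,NLRH}. Let $H^2(G)=\E_X[h^2(g_G(\cdot|X),g_{G_*}(\cdot|X))]$, $\nu=k(2d+3)$ and $\zeta^2=(2\nu+1)\log n/n$. By Jensen's inequality it suffices to show that $\mathbb P(H(\widehat G_n)>\zeta)\lesssim n^{-1}$.

For $x$ in the support of $X$ and parameters in the convex hull of $\Theta$, the gradient of $g_G(y|x)$ in the parameters is bounded by a function $K(y)=Ce^{-cy^2}$. Treating each order $k'\le k$ separately, choose an $n^{-2}$-net of $\{G:H(G)>\zeta\}$ consisting of $O(n^{2\nu})$ points of this set. For each net point $G'$, let $U=g_{G'}+K/n^2$. By the Cauchy--Schwarz inequality,
\[
\E\sqrt{U(Y|X)/g_{G_*}(Y|X)}\le1-H^2(G')+\frac1n\Big(\int K\Big)^{1/2}\le1-\zeta^2+O(1/n).
\]
If $H(\widehat G_n)>\zeta$, then some $U$ dominates $g_{\widehat G_n}$, and so $\prod_l\sqrt{U(Y_l|X_l)/g_{G_*}(Y_l|X_l)}\ge1$. By Markov's inequality and a union bound, this has probability $O(n^{2\nu}e^{-n\zeta^2})=O(n^{-1})$.\qed

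\subsection{Proof of Lemma~\ref{lem:indep}}
The sum is entire, so it vanishes identically. Suppose that some $P_j\ne0$. Among such indices, choose the one for which $q_j(s)$ is largest as $s\to+\infty$. For each other such index $l$, the difference $q_l-q_j$ tends to $-\infty$ at least linearly. Dividing the sum by $e^{q_j}$ gives $P_j(s)\to0$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:cell}}
For $\ell\ge1$, let $c_\ell(w,u,v)$ be the coefficient of $s^\ell$ in $F$. It is a polynomial, and
\[
c_\ell(w,tu,t^2v)=t^\ell c_\ell(w,u,v).
\]

Let $m\ge2$. By Hilbert's basis theorem, finitely many $c_\ell$ generate the same ideal as all of them. If these vanish, then $F$ is constant, and Lemma~\ref{lem:indep} with $w_i>0$ forces $u=v=0$. Thus $\bar r(m)<\infty$. For the lower bound we follow \cite{WY,ZZ}. The $m$-point Gauss quadrature rule for the standard normal law has distinct nodes $u_i$ and positive weights $w_i$, and is exact up to degree $2m-1$. This means that $\sum_iw_ie^{u_is}=e^{s^2/2}+O(s^{2m})$. Taking $v_i=-\frac12$ violates \eqref{eq:system} for all $r<2m$.

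Now let $m\ge1$ and suppose that $c_1=\dots=c_r=0$. If $m\ge2$, then $u=0$ by \eqref{eq:system}, and $c_4=\frac12\sum_iw_iv_i^2$ then gives $v=0$. If $m=1$, the same conclusion follows from $c_1=w_1u_1$ and $c_2=w_1(v_1+u_1^2/2)$. The formula for $c_1$ also gives $|u_1|\lesssim\|T\|$.

Consequently, on the compact set where $\rho=1$, the sum $\sum_{\ell=1}^r|c_\ell|$ is bounded away from zero. On that set we also have $\sum_{\ell\ge1}|c_\ell|\le e^2\sum_{i=1}^mw_i$. For $0<\rho\le1$, scaling gives $\sum_{\ell=1}^r|c_\ell|\gtrsim\rho^r$ and $\sum_{\ell>r}|c_\ell|\lesssim\rho^{r+1}$. The case $\rho=0$ is trivial.\qed

\subsection{Proof of Lemma~\ref{lem:exp}}
By adding zero terms, assume that $N>L$. In each coordinate $x_p$, the function $\varphi$ solves the ordinary differential equation $\prod_{l=1}^N(\partial_p-\lambda_{lp})\varphi=0$. Let $y_{p,0},\dots,y_{p,N-1}$ be the solutions of this equation whose initial data at $0$ are the standard basis vectors. They are analytic, and jointly continuous in their argument and $\lambda$. Uniqueness of solutions, applied one coordinate at a time, gives
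\[
\varphi(x)=\sum_{\alpha\in\{0,\dots,N-1\}^d}J_\alpha\prod_{p=1}^dy_{p,\alpha_p}(x_p),\qquad J_\alpha=\partial^\alpha\varphi(0).
\]
For any $\lambda$ and any array $J\ne0$, the sum on the right is an analytic function $\psi_{\lambda,J}$ with $\partial^\alpha\psi_{\lambda,J}(0)=J_\alpha$. It is therefore nonzero almost everywhere. So $\E[|\psi_{\lambda,J}(X)|\mathbf 1_B(X)]$ is positive and continuous on the compact set where $\|J\|=1$ and all $\|\lambda_l\|\le R$, and it has a positive minimum there. Homogeneity in $J$ finishes the proof.\qed

\end{document}
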